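# Non-Adaptive Group Testing in Constant Time per Defective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly noiseless non-adaptive group tests can be decoded under the for-each guarantee. For $n$ items and at most $k$ defectives, we give a design with $O(k\log n)$ tests from which the defective set is recovered exactly, with high probability, in $O(k)$ time on a word RAM. The best previous time for this number of tests was $O(k\log n)$, attained by binary splitting. Our number of tests and decoding time are both order-optimal when $k\le n^{1-\Omega(1)}$, and the storage is $O(k\log n+n^{\eta})$ bits for any fixed $\eta>0$. The main ingredient is a hierarchy of codes over rapidly growing alphabets, in which both the number of tests and the decoding work are summable over the levels. A variant keeps the $O(k)$ time while using $(1+\epsilon)k\log_2\frac nk+O(k\log k)$ tests.

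## 1 Introduction

In group testing, a few defective items are to be found by testing pools, where each test reports whether its pool contains a defective [1, 2]. Price and Scarlett [3], and independently Cheraghchi and Nakos [4], showed that $O(k\log n)$ non-adaptive tests can be decoded in $O(k\log n)$ time.

This time is linear in the number of test outcomes. However, each outcome is a single bit, so the input and the output of the decoder each occupy only $O(k)$ machine words. Price and Scarlett observed that word operations allow SAFFRON [5] to be decoded in $O(k\log k)$ time, but that scheme uses $O(k\log k\cdot\log n)$ tests.

In this paper, we attain $O(k)$ decoding time with $O(k\log n)$ tests. We begin by fixing the model.

### 1.1 Problem Setup

Write $[n]=\{1,\dots,n\}$. The defective set $S\subseteq[n]$ is fixed and has size at most $k$, where $k$ is known and $2\le k\le n$. A randomized design chooses $t$ pools in advance, and a test is positive if and only if its pool meets $S$. The decoder returns an estimate $\widehat S$. All probabilities are over the design.

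We use a word RAM with $\Theta(\log n)$-bit words and unit-cost arithmetic, shifts, and bitwise operations. The outcomes are supplied as a bit string packed into words, as in the treatment of SAFFRON in [3, App. A]. Storage includes the description of the design, all lookup tables, and the decoder's workspace. Like the stored test assignments in [3], our tables are prepared before testing and do not depend on $S$.

In this model, $\Omega(k)$ time is necessary when $k\le n^{1-\Omega(1)}$. Once the randomness is fixed, a decoder that reads at most $r$ words of outcomes has $2^{O(r\log n)}$ possible outputs. To succeed with probability $\frac12$ on a uniformly random $k$-set, it needs at least $\frac12\binom nk$ outputs. The same count shows that a decoder reading one outcome at a time needs $\Omega(k\log\frac nk)$ steps, so packed input is essential to our time bound.

### 1.2 Related Work

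Table 1 lists the closest results on exact recovery under the for-each guarantee.

| Reference | Number of tests | Decoding time |
|---|---|---|
| GROTESQUE [6] | $O(k\log k\cdot\log n)$ | $O(k\log k\cdot\log n)$ |
| SAFFRON [5] | $O(k\log k\cdot\log n)$ | $O(k\log k)$ |
| Bit-mixing coding [7] | $O(k\log n)$ | $O(k^2\log k\cdot\log n)$ |
| Binary splitting [3, 4] | $O(k\log n)$ | $O(k\log n)$ |
| Wang, Gabrys, and Guruswami [8] | $\frac{1+\epsilon}{\ln 2}\,k\log_2 n$ | $O(k\log n)$ |
| **Theorem 1** | $O(k\log n)$ | $O(k)$ |
| **Theorem 2(i)** | $(1+\epsilon)k\log_2\frac nk+O(k\log k)$ | $O(k)$ |

*Table 1: Noiseless non-adaptive schemes with fast decoding. Here $\epsilon>0$ is any constant, and [8] assumes $k=n^\theta$ for a fixed $\theta\in(0,1)$.*

The main theorem of [3] has failure probability $O(k^{-c})$ for any constant $c$, and uses $O(n\log^2k)$ bits of storage. A second theorem there reduces the storage to $O(k\log n+\log k\cdot\log^2n)$ bits by polynomial hashing, with time $O(k\log k\cdot\log n)$ and failure probability $O(k^{-c}\log n)$.

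Later work improved the constant in the number of tests [8] and treated noisy outcomes [9, 10]. To our knowledge, no earlier scheme combines $O(k\log n)$ tests with $o(k\log n)$ decoding time for general $k$.

For $k=n^\theta$, Coja-Oghlan et al. [11] showed that the optimal number of tests is asymptotic to $\max\{k\log_2\frac nk,\ \frac{k\log_2k}{\ln2}\}$, and attained it with ${\rm poly}(n)$ decoding time.

### 1.3 Summary of Results

We give each item a short random label. The decoder first determines which labels belong to defectives, and then recovers the item behind each label. A first layer of tests reveals most of these items in constant time each. Repeating that layer for the remaining items would cost $\Theta(k\log n)$ tests per repetition. Instead, we use the items already found to clear most of the positive tests in later layers. A positive test that remains then conveys many bits, so the later layers need far fewer tests.

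**Main Result 1.** *(Optimal Decoding Time – Informal Version)* For any constants $c,\eta>0$, exact recovery with probability $1-O(k^{-c})$ is possible using $O(k\log n)$ non-adaptive tests, $O(k)$ decoding time, and $O(k\log n+n^\eta)$ bits of storage.

This improves both the time and the storage in the main theorem of [3]. When $k=n^{\Omega(1)}$, the storage is $O(k)$ words. As in [3], the probability bound is informative only for large $k$.

**Main Result 2.** *(Fewer Tests or Less Storage – Informal Version)* The same guarantees hold with $(1+\epsilon)k\log_2\frac nk+O(k\log k)$ tests. Alternatively, the storage can be reduced to $O(k\log n)$ bits for all $k$, with $O(k\log n)$ tests, time $O\big(k\frac{\log n}{\log k}\big)$, and failure probability $O(k^{-c}\log n)$.

The first variant is within a factor $1+\epsilon+o(1)$ of the counting bound $\log_2\binom nk$ when $k=n^{o(1)}$. It uses fewer tests than [8] when $\theta$ is a sufficiently small constant. For larger $\theta$, we improve on the decoding time of [8] but not on its leading constant. Our implied constants are very large, and we have not tried to reduce them.

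## 2 Decoding in $O(k)$ Time

Let $b=\lceil\log_2n\rceil$, and identify items with $b$-bit strings. In this section we pad $n$ to $2^b$ and assume that $n$ is large, since individual testing suffices for bounded $n$. Implied constants throughout may depend on $c$, $\epsilon$, and $\eta$.

We use two standard tail bounds. If $X$ is a sum of independent indicators with mean at most $\mu$, then for $0<\gamma\le1$ and integers $r\ge1$,
$$\mathbb P[X\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3},\qquad \mathbb P[X\ge r]\le(e\mu/r)^r.\tag{1}$$

### 2.1 Description of the Algorithm

The algorithm is built around the following *labeled recovery* problem. There are at most $K$ *users*, each with a *label* from a set $\Lambda$ and a *payload* in $\{0,1\}^b$. A design maps each (label, payload) pair to a set of tests, and a test is positive if it contains a user. The decoder is given the outcomes and the list of the users' labels, with multiplicity and in any order. It must find their payloads.

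**Lemma 1.** *(Labeled Recovery)* Fix $c>0$ and $\epsilon,\eta\in(0,1)$. For $2\le K\le n$, there are a set $\Lambda\subseteq\{0,1\}^\ell$ with $\ell=O(\log K)$ and $|\Lambda|\ge K^{c+2}$, a random design with at most $(1+\epsilon)Kb+O(K\log K)$ tests, and a decoder such that:

1. The decoder runs in $O(K)$ time, and either returns all payloads correctly or reports failure. Whether it fails does not depend on the order of the list.
2. For fixed payloads and independent uniform labels, it reports failure with probability $O(K^{-c})$.
3. The storage is $O(Kb)$ bits, plus $O(n^\eta)$ bits of non-random tables.

We prove this in Section 3. Here we use it to solve the group testing problem, in which the labels are not given.

Set
$$G=\min\{k,\lceil b^{1/4}\rceil\},\qquad N=\lceil 8k/G\rceil,\qquad B=\lceil(c+3)b\rceil.$$
Take $\Lambda$ and $\ell=O(\log b)$ from Lemma 1 with $K=G$, $\epsilon=\frac12$, and $c'=20c+20$ in place of $c$. Each item independently receives a uniform *bucket* in $[N]$ and a uniform label in $\Lambda$. We partition the buckets into *blocks* of $\lfloor B/G\rfloor$ buckets, with the last block possibly smaller. There are $O(1+k/b)$ blocks.

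Let $Q=16G$, $D=4G\ell$, and $R=\lceil2(c+2)b/D\rceil$. Note that $DQ=o(b)$ and $DR=O(b)$.

**Lemma 2.** *(Separating the Labels)* There is a map $\phi:\Lambda\to[Q]^D$ with the following property. For every $a\in\Lambda$ and every $I\subseteq\Lambda$ with $|I|\le G$, at least $D/2$ positions $d$ satisfy $\phi_d(a)\ne\phi_d(a')$ for all $a'\in I\setminus\{a\}$.

*Proof.* Choose $\phi$ uniformly. By (1), two given codewords agree in at least $2\ell$ positions with probability at most $(e/8)^{2\ell}<4^{-\ell}$. There are fewer than $4^\ell/2$ pairs, so with probability at least $\frac12$ no pair does so. The members of $I\setminus\{a\}$ then exclude at most $2\ell G=D/2$ positions. ∎

Fix such a map. Each bucket has three batches of tests, which contain only items of that bucket.

- **Label tests.** For $(d,v)\in[D]\times[Q]$, one test contains the items whose label $a$ has $\phi_d(a)=v$.
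- **Collision tests.** Each item $x$ receives independent uniform bits $\chi_{d,r}(x)$ for $(d,r)\in[D]\times[R]$. For $i\in\{0,1\}$, test $(d,v,r,i)$ contains the items of label test $(d,v)$ that have $\chi_{d,r}(x)=i$. The outcomes are stored as two $DQR$-bit strings $Y^0$ and $Y^1$, one for each value of $i$.
- **Payload tests.** These form an independent copy of the design in Lemma 1, with each item's index as its payload. The users are the defectives of the bucket.

Each block has one further batch.

- **Splitting tests.** Let $\kappa=\min\{k,B\}$, and let $H$ be the power of two in $[32\kappa,64\kappa)$. For $i=1,\dots,b+B$, let $h_i$ be a $2B$-wise independent uniform hash from strings of length $\min\{i,b\}$ to $[H]$. These functions are mutually independent, and all blocks share them. Test $(i,v)$ contains the items of the block whose prefix of length $\min\{i,b\}$ hashes to $v$ under $h_i$.

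The decoder handles each bucket in three steps.

1. It finds the set $I$ of labels whose $D$ label tests are all positive. If $|I|>G$, it *rejects* the bucket.
2. Let $Z$ be the bit string marking the triples $(d,v,r)$ for which exactly one $a\in I$ has $\phi_d(a)=v$. If the bitwise AND of $Y^0$, $Y^1$, and $Z$ is nonzero, it rejects the bucket.
3. It runs the decoder of Lemma 1 on the list $I$. It rejects the bucket if that decoder reports failure, and otherwise *accepts* the returned items.

A table indexed by the $DQ$ label outcomes supplies either the verdict $|I|>G$ or the pair $(I,Z)$.

For a block with no rejected bucket, the decoder outputs the accepted items. For any other block, it runs binary splitting instead. Starting from a list containing the empty prefix, it does the following for $i=1,\dots,b+B$:

- If $i\le b$, replace each prefix by its two one-bit extensions.
- Delete each string $y$ whose test $(i,h_i(y))$ is negative.
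- Declare an error if more than $2B$ strings remain.

The final list is the output for that block.

**Comparisons with existing methods.** Identifying labels first, and then decoding item indices with collisions treated as erasures, is the idea of bit-mixing coding [7]. Our collision tests adapt the singleton checks of [5, 6], and the splitting tests are those of [3, 4]. Hashing into small subproblems appears in [10, 12], and tabulating small instances goes back to [13].

Section 3 uses the unary encoding of Kautz and Singleton [14]. Known defectives are also used to decode further ones in [5, 11], and rounds with geometrically decreasing costs are familiar from compressive sensing [15]. Our contributions are the growing-alphabet hierarchy behind Lemma 1, and its combination with a check that validates the label list in constant time per label.

### 2.2 Algorithmic Guarantees

**Theorem 1.** *(Optimal Decoding Time)* Fix $c>0$ and $\eta\in(0,1)$. The algorithm of Section 2.1 uses $O(k\log n)$ tests and $O(k\log n+n^\eta)$ bits of storage. For every fixed $S$ with $|S|\le k$:

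- We have $\widehat S=S$ with probability $1-O(n^{-c})$.
- The decoding time is $O(k)$ with probability $1-O(k^{-c})$. If $k\ge\lceil\log_2n\rceil^5$, this probability is $1-O(n^{-c})$.

Stopping the decoder at its time budget therefore gives worst-case time $O(k)$ with error probability $O(k^{-c})$. The error probability is $O(n^{-c})$ when $k\ge\lceil\log_2n\rceil^5$.

### 2.3 Analysis

#### 2.3.1 Accepted and rejected buckets

**Lemma 3.** *(Correctness of the Checks)* A bucket with at most $G$ defectives, all with distinct labels, passes Steps 1 and 2 with the correct label list. Moreover, with probability at least $1-n^{-c}$, every accepted bucket returns exactly its defectives.

*Proof.* Let $I^*$ be the set of labels of the bucket's defectives. We always have $I^*\subseteq I$. If $|I^*|\le G$, then Lemma 2 gives every label outside $I^*$ a negative label test, so $I=I^*$. Hence Step 1 passes if and only if $|I^*|\le G$, and in that case $I=I^*$.

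If the defectives also have distinct labels, then the two tests of a triple marked in $Z$ contain one defective between them. Only one of the two is positive, so Step 2 passes.

Now condition on all buckets and labels. Suppose that defectives $x\ne x'$ share a label $a$ in a bucket that passes Step 1. By Lemma 2, at least $DR/2\ge(c+2)b$ triples $(d,\phi_d(a),r)$ are marked in $Z$. Step 2 rejects unless $\chi_{d,r}(x)=\chi_{d,r}(x')$ for all of them, which has probability at most $n^{-c-2}$.

By a union bound over pairs, with probability at least $1-n^{-c}$, every bucket reaching Step 3 has distinct labels and the correct list. Part 1 of Lemma 1 completes the proof. ∎

**Lemma 4.** *(Number of Rejections)* Fewer than $k/b^4$ buckets are rejected, with probability $1-O(k^{-c})$. If $k\ge b^5$, this holds with probability $1-O(n^{-c})$.

*Proof.* Call a bucket *full* if it has more than $G$ defectives. By a union bound over disjoint $G$-subsets of $S$, any $i$ given buckets are all full with probability at most
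$$\Big(\tbinom kG N^{-G}\Big)^i\le(e/8)^{Gi}\le2^{-Gi}.$$

Condition on the assignment to buckets. By Lemma 3, a bucket that is not full is rejected only if two of its defectives share a label, or if the decoder of Lemma 1 fails on the true list. This event has probability at most $p=O(G^{-c'})$, independently across buckets.

Summing over which buckets are full, any $f$ given buckets are all rejected with probability at most $\pi^f$, where $\pi=2^{-G}+p=O(G^{-c'})$. Take $f=\lceil k/b^4\rceil$. The probability of at least $f$ rejections is at most
$$\tbinom Nf\pi^f\le(eN\pi/f)^f.\tag{2}$$

If $G=k$, then $N=8$ and $f=1$, so (2) is $O(k^{-c'})$.

Otherwise $G\ge b^{1/4}$, so $\pi=O(b^{-5c-5})$. Since $N/f\le9b^4$, (2) is at most $b^{-5cf}$ for large $n$. For $k\le b^5$, this is at most $k^{-c}$. For $k\ge b^5$, we have $f\ge b$, and it is at most $n^{-c}$. ∎

#### 2.3.2 Analysis of the splitting tests

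**Lemma 5.** *(Splitting Within Blocks)* With probability $1-O(n^{-c})$, binary splitting would return exactly the defectives of every block. Running it on one block takes $O(b^4)$ time.

*Proof.* A block contains at most $B/8$ defectives on average. By (1), it contains more than $\kappa$ with probability at most $2^{-B}$. Condition on a bucket assignment for which the block has at most $\kappa$ defectives. Call a string *false* if it is not a prefix of any of them.

At level $i\le b$, there are at most $4B$ candidates, and they do not depend on $h_i$. Condition on these candidates and on the values of $h_i$ at the at most $\kappa\le B$ true prefixes. At most a $\frac1{32}$ fraction of the level's tests are positive. By $2B$-wise independence, the probability that some $B$ false candidates all survive is at most $2^{4B}32^{-B}=2^{-B}$. If this does not happen, at most $2B$ strings remain.

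The list cannot grow during the last $B$ levels. The probability that some false $b$-bit string passes all of those levels is at most $n32^{-B}\le2^{-B}$. The block therefore fails with probability at most $(b+2)2^{-B}\le(b+2)n^{-c-3}$. A union bound over the $O(n)$ blocks proves the first claim.

Implement each $h_i$ as a random polynomial of degree less than $2B$ over $\mathbb F_{2^b}$, keeping $\log_2H$ bits of its value. A field multiplication takes $O(b)$ time, so a hash evaluation takes $O(b^2)$. There are $O(b)$ candidates at each of $O(b)$ levels. ∎

#### 2.3.3 Number of tests, error probability, decoding time, and storage

We can now prove Theorem 1.

- *Number of tests:* Each bucket has $DQ+2DQR+O(Gb)=O(Gb)$ tests, and $NG=O(k)$. The splitting tests number $O((1+k/b)\kappa b)=O(kb)$.
- *Error probability:* The output equals $S$ whenever the events of Lemmas 3 and 5 both hold.
- *Decoding time:* The strings $Y^0$, $Y^1$, and $Z$ occupy $O(G)$ words. On the event of Lemma 3, Steps 1–3 therefore take $O(G)$ time per bucket, or $O(k)$ in total. On the event of Lemma 4, binary splitting is run on fewer than $k/b^4$ blocks, which also takes $O(k)$ time.
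- *Storage:* The copies of Lemma 1 use $O(NGb)=O(kb)$ bits and share $O(n^\eta)$ bits of tables. The map $\phi$, the table for $(I,Z)$, and the functions $h_i$ use $n^{o(1)}$ bits.

It remains to store the map sending an item to its bucket, label, and bits $\chi$. The decoder never evaluates this map, and the analysis involves only its values on $S$. Its range has size $n^{O(1)}$. We may therefore take a random polynomial of degree less than $k$ over a sufficiently large field of size $n^{O(1)}$, and reduce its values modulo the size of the range. This uses $O(k\log n)$ bits and changes the joint distribution on $S$ by at most $n^{-c}$ in total variation. ∎

## 3 Labeled Recovery via Growing Alphabets

This section proves Lemma 1. We may assume that $K$ exceeds any fixed constant, since for bounded $K$ the decoder is allowed always to report failure.

Split each payload into $\sigma$ pieces of $\beta=\lceil b/\sigma\rceil$ bits, where $\sigma$ is a constant chosen last. Each piece has its own copy of the construction below, and all pieces use the same labels. Until Section 3.2.3, "payload" refers to one such piece.

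### 3.1 Description of the Algorithm

Set $C=\lceil10c\rceil+15$ and $A=4C+3$. Let $s_0\ge256A/\epsilon$ be a sufficiently large integer, depending only on $c$ and $\epsilon$. For $j\ge0$, define
$$s_j=2^js_0,\qquad q_j=2^{s_j},\qquad L_j=q_j^4,\qquad P_j=\lceil4\beta/s_j\rceil+16s_j.$$
Thus $L_j=L_{j-1}^2$ and $L_{j-1}=q_j^2$. Let $J$ be the least index with $L_J^5\ge K$. Since $K$ is large, we have $J\ge1$ and $L_J<K^{2/5}$.

We form a forest of *regions*. Level 0 has $\lceil K/L_0\rceil$ regions. For $1\le j\le J$, each level-$j$ region has $L_{j-1}$ consecutive level-$(j-1)$ regions as its children, except that the last may have fewer. Level $j$ then has
$$N_j=\lceil K/L_j\rceil\le2K/L_j$$
regions. Each user belongs to a uniformly chosen level-0 region and to all of its ancestors. A level-$j$ region has at most $L_j$ users on average, and we call it *overloaded* if it has more than $(1+\epsilon/4)L_j$.

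#### 3.1.1 The codes

Level 0 decodes a constant number of users jointly. Its code comes from a standard random coding argument, as in [16]. Define the constants
$$U=\lfloor(1+\epsilon/4)L_0\rfloor,\quad\delta=\tfrac16L_0^{-C},\quad M=\lceil U^2/\delta\rceil,\quad\Gamma=M+U+\lceil\log_2(2/\delta)\rceil,$$
and let $T=U(\beta+\Gamma)$.

**Lemma 6.** *(Code for Level 0)* There is a map $X:[M]\times\{0,1\}^\beta\to\{0,1\}^T$ with the following property. For every $I\subseteq[M]$ with $|I|\le U$, all but a $\delta$ fraction of the tuples $z=(z_i)_{i\in I}$ are uniquely determined by $I$ and $\bigvee_{i\in I}X(i,z_i)$.

*Proof.* Let each bit of $X$ independently be zero with probability $2^{-1/U}$. If $z$ and $z'$ differ in exactly $r\ge1$ coordinates, then a given bit of their two ORs differs with probability
$$2\cdot2^{-|I|/U}(1-2^{-r/U})\ge1-2^{-r/U}.$$
The ORs therefore coincide with probability at most $2^{-rT/U}$. The expected fraction of tuples that are not uniquely determined is at most
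$$\sum_{r\ge1}\tbinom{|I|}r2^{r\beta}2^{-r(\beta+\Gamma)}\le2^{U-\Gamma}.$$
The sum of these fractions over all $I$ has expectation at most $2^{M+U-\Gamma}\le\delta/2$. By Markov's inequality, $X$ has the required property with probability at least $\frac12$. ∎

The higher levels use erasure codes written in unary. For $z\in\mathbb F_q^P$, the *pattern* of $z$ is the set of entries $\{(z_p,p):p\in[P]\}$ of a $q\times P$ bit array. Such arrays are stored row by row.

**Lemma 7.** *(Codes for the Higher Levels)* Fix $1\le j\le J$, and write $(s,q,P)=(s_j,q_j,P_j)$. There is a code $E_j:\{0,1\}^\beta\to\mathbb F_q^P$ for which each of the following takes $O(q^4)$ time:

1. Copy a $q\times P$ bit array.
2. Given $x$ and a shift $y\in\mathbb F_q^P$, clear the pattern of $E_j(x)+y$ from an array.
3. Given $y$ and an array whose ones lie in the pattern of $E_j(x)+y$ for an unknown $x$, decide whether there are at least $P/2$ ones, and if so return $x$.

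Tables are needed only if $q\le\beta$, and they occupy $O(\beta2^{6\beta})$ bits.

*Proof.* Suppose first that $P\le q$. Use a Reed–Solomon code of length $P$ and dimension $\lceil\beta/s\rceil\le P/2$. An array has at most $q^2$ bits, which we handle individually. Encoding and interpolation use $O(P^2)$ field operations, each taking $O(s^2)$ time. The total is $O(q^4)$.

Now suppose that $q<P$. A Hamming ball of radius $P/2$ contains at most $2^Pq^{P/2}$ points. Greedy selection therefore gives a code of minimum distance greater than $P/2$ and size at least
$$(\sqrt q/2)^P\ge q^{P/4}\ge2^\beta.$$
A codeword is determined by any set of at least $P/2$ of its positions.

Since $s_0$ is large, $(s+1)(16s+1)\le q/2$. Together with $q<P\le4\beta/s+16s+1$, this gives $q<8\beta/s\le\beta$, and then
$$(s+1)P\le5\beta+q/2\le6\beta.$$
A vector in $\mathbb F_q^P$ together with a subset of $[P]$ thus fits in $6\beta$ bits, which is $O(1)$ words. We tabulate four maps, each with at most $6\beta$ input bits:

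- a payload $x$ to its codeword $E_j(x)$;
- a vector $z$ and a symbol $v$ to the $P$-bit row marking $\{p:z_p=v\}$;
- a row and a symbol $v$ to the vector with $v$ at the marked positions and zero elsewhere;
- a vector and a set of positions to the payload whose codeword agrees with the vector there, or to a flag if there are too few positions or no such payload.

Addition in $\mathbb F_q^P$ is bitwise XOR. Operations 1 and 2 therefore take constant time per row. For operation 3, OR together the rows to find the occupied positions, and OR together their images under the third map to find the symbols. Then subtract $y$ and apply the fourth map. Each operation takes $O(q)$ time. ∎

#### 3.1.2 Test design and decoding

A label consists of the following coordinates, which are independent and uniform when the label is uniform:

- a level-0 region, and a *tag* in $[M]$;
- for each level $1\le j\le J$ and each of $A$ *rounds*, a *cell* in $[16q_j^3]$ and a tag in $[q_j^2]$;
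- $\lceil(c+2)\log_2K\rceil$ unused bits, which ensure that $|\Lambda|\ge K^{c+2}$.

Since $\sum_{j\le J}s_j\le2s_J=O(\log K)$, a label has $O(\log K)$ bits.

The tests are as follows. All shifts are independent and uniform, and are stored with the design.

- **Level 0.** Each region has $T$ tests, and a shift $y_i\in\{0,1\}^\beta$ for each tag $i$. A user with tag $i$ and payload $x$ joins the tests indicated by $X(i,x\oplus y_i)$.
- **Level $j\ge1$.** Each (region, round, cell) triple has a $q_j\times P_j$ array of tests. Each (region, round, tag) triple has a shift $y\in\mathbb F_{q_j}^{P_j}$. In each round, a user with payload $x$ joins the pattern of $E_j(x)+y$ in the array of its cell, where $y$ is the shift of its tag.

A user is *unknown* until its payload has been found, and a region is *unresolved* while it contains an unknown user. The decoder works in stages $0,\dots,J$.

- **Stage 0.** For each level-0 region with at most $U$ users, all with distinct tags, look up its tag set and outcomes in a table. If exactly one tuple is consistent with them, remove the shifts to obtain the payloads.
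- **Stage $j\ge1$.** Consider each unresolved level-$j$ region that is not overloaded. In each round, consider each cell containing exactly one user $u$ that was unknown at the start of the stage. Copy the cell's outcomes and clear the patterns of all its other users. If at least $P_j/2$ ones remain, recover the payload of $u$ by Lemma 7.
- **Stopping rule.** Let $F_j$ be the number of unresolved level-$j$ regions after stage $j$. If $F_j\ge K/L_j^5$, stop and report failure.

Every recovered payload is correct. At stage 0, this is because the true tuple is always consistent. At later stages, the cleared patterns are correct by induction, so the remaining ones lie in the pattern of $u$. If the decoder never reports failure, then $F_J<K/L_J^5\le1$, so all payloads have been found. No decision depends on the order of the label list.

### 3.2 Analysis

For the probability bounds, we let all stages run regardless of the stopping rule, so that every $F_j$ is defined. Two distinct regions are *disjoint* if neither is an ancestor of the other.

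#### 3.2.1 Failure within one region

Call a level-$j$ region *unlucky* if all of the following hold:

- it is not overloaded;
- if $j\ge1$, it has at most $6L_{j-1}$ unknown users at the start of stage $j$;
- it is unresolved after stage $j$.

**Lemma 8.** *(Probability of Being Unlucky)* Condition on the level-0 region of every user. A level-$j$ region is then unlucky with probability at most $\frac13L_j^{-C}$, and these events are independent for pairwise disjoint regions.

*Proof.* Whether a region is unlucky depends only on the remaining label coordinates of its users and on the shifts of the region and its descendants. This gives independence.

Consider a level-0 region that is not overloaded. Two of its tags coincide with probability at most $U^2/M\le\delta$. If the tags are distinct, the shifted payloads are independent and uniform, so the lookup fails with probability at most $\delta$ by Lemma 6. The total is at most $2\delta=\frac13L_0^{-C}$.

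For $j\ge1$, write $(s,q,P)=(s_j,q_j,P_j)$, and condition also on all randomness at lower levels. We may assume that the region has at most $2q^4$ users, of which at most $6q^2$ are unknown. Fix an unknown user $u$ and a round, and consider three events:

- Another unknown user shares the cell of $u$. This has probability at most $\frac{6q^2}{16q^3}=\frac3{8q}$.
- Another user shares both the cell and the tag of $u$. This has probability at most $\frac{2q^4}{16q^5}=\frac1{8q}$.
- More than $q/4$ other users share the cell of $u$. Their expected number is at most $q/8$, so by (1) this has probability at most $e^{-q/24}\le\frac1{4q}$.

Condition on cells and tags for which none of these occurs, and on the shifts of the other users in the cell. The shift of $u$ is still uniform. Hence the $P$ entries of its pattern are covered by the other users independently, each with probability at most $\frac14$. By Hoeffding's inequality, more than $P/2$ are covered with probability at most $e^{-P/8}\le e^{-2s}\le\frac1{4q}$.

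One round therefore fails to recover $u$ with probability at most $1/q$. The $A$ rounds are independent, so a union bound over the unknown users gives failure probability at most
$$6q^{2-A}=6q^{-4C-1}\le\tfrac13L_j^{-C}.\qquad∎$$

#### 3.2.2 Bounding the number of unresolved regions

An unresolved region must be unlucky, have an overloaded child, or have several unresolved children. We turn this observation into a witness-tree bound.

**Lemma 9.** *(Joint Probability of Being Unresolved)* Any $f$ distinct level-$j$ regions are all unresolved after stage $j$ with probability at most $L_j^{-Cf}$.

*Proof.* A *witness* is a collection of pairwise disjoint regions, each marked "overloaded" or "unlucky". It *holds* if all its marks are true. At level $i$, give these two marks the weights $e^{-\epsilon^2L_i/48}$ and $\frac13L_i^{-C}$, respectively. The weight of a witness is the product of the weights of its marks.

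We first show that a witness holds with probability at most its weight. Let $\mu$ be the sum of the values $L_i$ over its regions marked "overloaded". The total number of users in these regions is binomial with mean at most $\mu$. By (1), they are all overloaded with probability at most $e^{-\epsilon^2\mu/48}$, which is the product of their weights. This event depends only on the users' level-0 regions, so Lemma 8 supplies the remaining factors.

Next, we define a family $\mathcal W(\rho)$ of witnesses within the subtree of each region $\rho$. At level 0, it consists of the two possible marks on $\rho$. At level $j\ge1$, it consists of:

- the single mark "unlucky" on $\rho$;
- the single mark "overloaded" on any child of $\rho$;
- any union of four witnesses taken from the families of four distinct children.

If $\rho$ is unresolved after stage $j$, then some member of $\mathcal W(\rho)$ holds. This is immediate at level 0. At a higher level, it holds if a child is overloaded, and it holds by induction if four children are unresolved after stage $j-1$. In the remaining case, $\rho$ is not overloaded and begins stage $j$ with at most $3\cdot2L_{j-1}$ unknown users, so it is unlucky.

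Let $w_j$ be the largest total weight of $\mathcal W(\rho)$ over level-$j$ regions. We claim that $w_j\le L_j^{-C}$. Since $s_0$ is large,
$$Le^{-\epsilon^2L/48}\le\tfrac13L^{-2C}\qquad\text{for all }L\ge L_0.$$
This gives the claim for $j=0$. For $j\ge1$, induction and $L_j=L_{j-1}^2$ give
$$w_j\le\tfrac13L_j^{-C}+L_{j-1}e^{-\epsilon^2L_{j-1}/48}+(L_{j-1}w_{j-1})^4\le\tfrac23L_j^{-C}+L_j^{2-2C}\le L_j^{-C}.$$

Finally, if $f$ distinct level-$j$ regions are all unresolved, then a union of witnesses, one from each of their families, holds. Such unions are themselves witnesses, and their total weight is at most $w_j^f$. ∎

Now put $L=L_j$ and $f=\lceil K/L^5\rceil$. Since $N_j/f\le2L^4$, Lemma 9 gives
$$\mathbb P[F_j\ge f]\le\tbinom{N_j}fL^{-Cf}\le(2eL^{4-C})^f\le(L^f)^{5-C}.$$
We have $L^f\ge K^{1/10}$, because either $L\ge K^{1/10}$ or $f\ge\sqrt K$. As $C-5\ge10(c+1)$, it follows that
$$\mathbb P\big[F_j\ge K/L_j^5\big]\le K^{-c-1}.\tag{3}$$

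#### 3.2.3 Number of tests, error probability, decoding time, and storage

We now collect the bounds for all $\sigma$ pieces.

- *Number of tests:* For one piece and large $K$, level 0 uses
$$N_0T\le(1+\epsilon/4)(K+L_0)(\beta+\Gamma)\le(1+\epsilon/2)K\beta+O(K)$$
tests. Level $j\ge1$ uses $N_j\cdot A\cdot16q_j^3\cdot q_jP_j\le32AKP_j$ tests. Since $\sum_{j\ge1}1/s_j=1/s_0$, these levels together use at most
$$\frac{128A}{s_0}K\beta+O(Ks_J)\le\frac\epsilon2K\beta+O(K\log K)$$
tests. As $\sigma\beta\le b+\sigma$, the total is at most $(1+\epsilon)Kb+O(K\log K)$.

- *Error probability:* Summing (3) over the $J+1\le K$ levels and the $\sigma$ pieces gives $O(K^{-c})$.

- *Decoding time:* A counting sort by level-0 region takes $O(K)$ time. Afterwards, the users of any region form an interval that can be located in constant time. Stage 0 takes constant time per region. Stage $j\ge1$ visits only the parents of the $F_{j-1}$ unresolved regions left by the previous stage. In each one that is not overloaded, it sorts $O(L_j)$ users by cell and performs $O(L_j)$ operations from Lemma 7, taking $O(L_j^2)$ time. By the stopping rule, the cost of the stage, apart from constant overhead, is
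$$O(F_{j-1}L_j^2)=O\Big(\frac K{L_{j-1}^5}\cdot L_{j-1}^4\Big)=O\Big(\frac K{L_{j-1}}\Big).$$
The sum over all stages is $O(K)$.

- *Storage:* The level-0 shifts use $O(K\beta)$ bits. Those at level $j\ge1$ use $N_jAq_j^2P_js_j=O(K(\beta+s_j^2)/q_j^2)$ bits, which sums to $O(K\beta)$. The workspace is $O(K)$ words. The map $X$ and the stage-0 table use $O(\beta2^{M+T})=O(\beta2^{U\beta})$ bits. At most $\beta$ levels need the tables of Lemma 7, for a total of $O(\beta^22^{6\beta})$ bits. The constant $U\ge6$ does not depend on $\sigma$, so choosing $\sigma=\lceil2U/\eta\rceil$ makes all tables fit in $O(n^\eta)$ bits.

This proves Lemma 1. ∎

**Remark.** The tables can also be prepared quickly. A random sample satisfies Lemma 2 or Lemma 6 with probability at least $\frac12$, and can be checked by enumeration. The tabulated codes of Lemma 7 are built greedily. The expected time to build all the tables is therefore $n^{O(\eta)}$.

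## 4 Reductions in Tests and Storage

Theorem 1 can itself be used to find a list of long labels. A single application of Lemma 1 then recovers all the items.

### 4.1 Statement of Result

**Theorem 2.** *(Fewer Tests or Less Storage)* Fix $c>0$ and $\epsilon,\eta\in(0,1)$. There are non-adaptive schemes with the following guarantees for every fixed $S$ with $|S|\le k$:

(i) At most $(1+\epsilon)k\log_2\frac nk+O(k\log k)$ tests, worst-case decoding time $O(k)$, storage $O(k\log n+n^\eta)$ bits, and error probability $O(k^{-c})$.

(ii) $O(k\log n)$ tests, worst-case decoding time $O\big(k\frac{\log n}{\log k}\big)$, storage $O(k\log n)$ bits, and error probability $O(k^{-c}\log n)$.

Part (ii) has the same error bound as the low-storage scheme of [3] with polynomial hashing, and its time bound is smaller by a factor of $\log^2k$.

### 4.2 Analysis

For part (i), take $\Lambda\subseteq\{0,1\}^\ell$ from Lemma 1 with $K=k$, and give each item an independent uniform label. This assignment is stored as in Section 2.3.3. Since $|\Lambda|\ge k^{c+2}$, the defectives have distinct labels with probability at least $1-k^{-c}$. We use two independent batches of tests.

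The first batch applies Theorem 1 to the universe $\{0,1\}^\ell$, whose size $n'$ satisfies $k\le n'\le k^{O(1)}$. An item joins a test exactly when its label does. The outcomes are then those of an instance whose defective set is the set of labels of $S$. We choose the storage exponent $\eta'$ so that $(n')^{\eta'}\le k$, and stop the decoder at its time budget. This batch uses $O(k\log k)$ tests and $O(k)$ words of storage. It finds the labels in $O(k)$ time with probability $1-O(k^{-c})$.

The second batch is the design of Lemma 1, with item indices as payloads. We stop its decoder at its time budget as well. Run on the true label list, it fails with probability $O(k^{-c})$. A union bound gives the stated error probability, and the total number of tests is at most
$$(1+\epsilon)k\lceil\log_2n\rceil+O(k\log k)=(1+\epsilon)k\log_2\tfrac nk+O(k\log k).$$

For part (ii), take $\Lambda$ from Lemma 1 with both $K$ and $n$ set to $k$, and find the labels in the same way. Split each item index into $O\big(\frac{\log n}{\log k}\big)$ pieces of $\lceil\log_2k\rceil$ bits, and use one copy of that design for each piece. Each copy takes $O(k\log k)$ tests, $O(k\log k)$ bits including its tables, and $O(k)$ time. The labels identify which pieces belong to the same item. Summing the costs and failure probabilities over the pieces proves the claim. ∎

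## 5 Conclusion

An order-optimal number of non-adaptive group tests can be decoded with a constant number of word operations per defective. Three questions about $O(k)$-time decoding remain. The first is whether it can attain the sharp number of tests of [11] when $k=n^\theta$. The second is whether the $n^\eta$ term in the storage can be removed for small $k$. The third is whether it is possible under random noise, since our higher levels rely on every uncleared positive test belonging to an unknown defective.
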